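# A Three-Point Proof of Contraction for Blended Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The pTopoFL method of Vomo-Donfack, Hoszu, Ginot and Morilla trains one model per cluster of clients by local gradient descent, weighted averaging and blending. Its main theorem says that, for $\mu$-strongly convex, $L$-smooth losses and a step size $\eta\le1/L$, a round with $\tau$ local steps contracts distances by the factor $(1-\eta\mu)^\tau$. We give a simpler proof with the same hypotheses, norm and factor. The local step is handled by adding three instances of the basic quadratic bounds on the loss. The whole server step is handled by one use of Jensen's inequality. No co-coercivity inequality, Hessian or orthogonal projection is needed. The same quadratic bounds also give a shorter proof of the end-to-end error estimate. That proof bypasses the analysis of drift and lowers the coefficient of the heterogeneity floor from at least $4(1+\kappa^2)$ to $1+3\kappa$, where $\kappa=L/\mu$. Linear growth in $\kappa$ is optimal.

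## 1 Introduction

Clustered federated learning divides $K$ clients, with losses $F_1,\dots,F_K$, into groups that each share a model. In pTopoFL (Vomo-Donfack et al., 2026), the groups and the client weights are chosen before training from topological summaries of the data. Each round then consists of local gradient steps, an average inside each group, and a partial average across groups.

The convergence theory of the method rests on its Theorem 3, which states that a round is a contraction however the groups and weights were chosen. The original proof derives contraction of a gradient step from the strengthened co-coercivity inequality, which it cites. It then treats the two averages by separate arguments. This paper proves the theorem directly from the definitions.

**Why three points.** The definitions of strong convexity and smoothness, used only at $x$ and $y$, do not show that a gradient step brings $x$ and $y$ closer by the required factor (Appendix A.5). One further point $z$ is enough. We take the upper bound from $x$ to $z$ and subtract the lower bounds from $x$ to $y$ and from $y$ to $z$. The function values cancel, and for a suitable $z$ what remains is the contraction estimate itself.

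**Scope with respect to novelty.** Contraction of a gradient step is classical. The three-point identity is due to Chen and Teboulle (1993). Wachsmuth and Wachsmuth (2022) use it, with the same kind of test vector, to show that a convex function with a quadratic upper bound has a Lipschitz derivative. Our contribution is to use this device in place of co-coercivity and to shorten the rest of the analysis.

**Contributions.**

1. **A short proof of the contraction theorem at full strength** (Theorem 1). The complete argument is in Appendices A.1 and A.2. Beyond elementary calculus and convexity, it uses only Banach's fixed-point theorem.
2. **A shorter proof of a stronger end-to-end bound** (Proposition 2 and Corollary 3). We compare the limit directly with the mean of the client optima in each cluster, so cluster optima and drift constants never appear.
3. **Examples** showing that the third point is needed, that the contraction factor is attained, and that the new floor has the right order (Appendix A.5).

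## 2 Background

### 2.1 Quadratic bounds

For a differentiable function $F:\mathbb R^p\to\mathbb R$, write
$$R(a,b)=F(b)-F(a)-\langle\nabla F(a),b-a\rangle .$$
We call $F$ *$\mu$-strongly convex* if $R(a,b)\ge\frac\mu2\|b-a\|^2$ for all $a,b$, and *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. A function with both properties satisfies
$$\frac\mu2\|b-a\|^2\le R(a,b)\le\frac L2\|b-a\|^2. \tag{1}$$
For the upper bound, note that
$$R(a,b)=\int_0^1\langle\nabla F(a+s(b-a))-\nabla F(a),\,b-a\rangle\,ds$$
and that the integrand is at most $Ls\|b-a\|^2$.

### 2.2 The route through co-coercivity

The original proof starts from the inequality
$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\frac{\mu L}{\mu+L}\|x-y\|^2+\frac1{\mu+L}\|\nabla F(x)-\nabla F(y)\|^2 \tag{2}$$
(Nesterov, 2018, Theorem 2.1.12). The standard derivation of (2) first establishes co-coercivity for smooth convex functions, using two tilted functions and two auxiliary points. It then applies the result to $F-\frac\mu2\|\cdot\|^2$, treating $L=\mu$ separately. We state (2) only for comparison and do not use it.

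## 3 The pTopoFL framework

The clients are partitioned into clusters $C_1,\dots,C_M$, and $c(k)$ denotes the cluster of client $k$. Client $k$ has a weight $w_k$, cluster $j$ has a mass $\pi_j$, and $\alpha$ is the blending coefficient. Local training is the $\tau$-fold composition
$$T_k=(\mathrm{Id}-\eta\nabla F_k)^\tau .$$
One round maps the cluster models $\Theta=(\theta_1,\dots,\theta_M)\in(\mathbb R^p)^M$ to $\Psi(\Theta)$, where
$$u_j=\sum_{k\in C_j}w_kT_k(\theta_j),\qquad \Psi(\Theta)_j=(1-\alpha)u_j+\alpha\sum_{i=1}^M\pi_iu_i. \tag{3}$$
Training is the iteration $\Theta^{t+1}=\Psi(\Theta^t)$. The topological summaries serve only to select the partition, the weights and the masses, so they play no part below.

## 4 Theory

All proofs are in Appendix A.

### 4.1 Setting

The hypotheses are those of Vomo-Donfack et al. (2026).

**Assumption 1 (Local objectives).** The losses $F_1,\dots,F_K$ are $\mu$-strongly convex and $L$-smooth for some $0<\mu\le L$.

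**Assumption 2 (Fixed structure).** The same partition, weights, masses and $\alpha\in[0,1]$ are used in every round. Weights and masses are positive, $\sum_{k\in C_j}w_k=1$ for each $j$, and $\sum_j\pi_j=1$.

**Notation.**

- *Constants.* $\kappa=L/\mu$, $r=1-\eta\mu$ and $q=r^\tau$. If $0<\eta\le1/L$, then $r,q\in[0,1)$.
- *Mixture weights.* $\omega_k=\pi_{c(k)}w_k$, so that $\sum_{k\in C_j}\omega_k=\pi_j$.
- *Norm.* $\|\Theta\|_\pi^2=\sum_j\pi_j\|\theta_j\|^2$.

### 4.2 Linear convergence of the complete procedure

**Theorem 1 (Contraction; Vomo-Donfack et al., 2026, Theorem 3).** *Let Assumptions 1 and 2 hold, let $0<\eta\le1/L$, and let $\tau\ge1$ be an integer. Then*
$$\|\Psi(\Theta)-\Psi(\Theta')\|_\pi\le q\,\|\Theta-\Theta'\|_\pi\qquad\text{for all }\Theta,\Theta'.$$
*The map $\Psi$ has exactly one fixed point $\hat\Theta$, and for every $\Theta^0$ and every $t\ge0$,*
$$\|\Theta^t-\hat\Theta\|_\pi\le(1-\eta\mu)^{\tau t}\,\|\Theta^0-\hat\Theta\|_\pi .$$

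The proof does not depend on the particular form of blending. It also applies when $\Psi(\Theta)_j=\sum_iB_{ji}u_i$ for any row-stochastic matrix $B$ with $\pi^\top B=\pi^\top$: take $a_{jk}=B_{j,c(k)}w_k$ in Appendix A.2.

### 4.3 Where the iteration converges

Write $\hat\Theta_\alpha$ for the fixed point with blending coefficient $\alpha$, and $\theta_k^{\rm loc}$ for the minimiser of $F_k$. Define
$$m_j=\sum_{k\in C_j}w_k\theta_k^{\rm loc},\qquad V_j=\sum_{k\in C_j}w_k\|\theta_k^{\rm loc}-m_j\|^2,\qquad V_{\rm in}=\sum_j\pi_jV_j .$$
Put $\mathbf m=(m_1,\dots,m_M)$ and $D(\Theta)=\bigl(\sum_j\pi_j\|\theta_j-\sum_i\pi_i\theta_i\|^2\bigr)^{1/2}$.

**Proposition 2 (Location of the fixed point).** *In the setting of Theorem 1:*

*(a)* $\ \|\hat\Theta_0-\mathbf m\|_\pi^2\le\kappa V_{\rm in}$;

*(b)* $\ \|\hat\Theta_\alpha-\hat\Theta_0\|_\pi\le\dfrac{\alpha}{1-q}\,D(\hat\Theta_0)$.

Part (a) is uniform in the step size and in the number of local steps. Part (b) is Proposition 5(a) of Vomo-Donfack et al. (2026), whose short argument we include for completeness.

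### 4.4 How large is the error floor?

The personalised error of a configuration is
$$\mathcal E(\Theta)=\sum_k\omega_k\|\theta_{c(k)}-\theta_k^{\rm loc}\|^2 .$$

**Corollary 3 (End-to-end personalised error).** *In the setting of Theorem 1, for every $t\ge0$,*
$$\mathcal E(\Theta^t)\le3q^{2t}\|\Theta^0-\hat\Theta_\alpha\|_\pi^2+\frac{3\alpha^2}{(1-q)^2}D(\hat\Theta_0)^2+(1+3\kappa)V_{\rm in}.$$
*Without blending, the limit satisfies $\mathcal E(\hat\Theta_0)\le(1+\kappa)V_{\rm in}$.*

Corollary 7 of Vomo-Donfack et al. (2026) has the same three terms. Its coefficients are $4$, $4$ and $4(1+\kappa^2)(1+c(\eta,\tau)^2\kappa^2)$, where
$$c(\eta,\tau)=\min\Bigl\{\tfrac12\eta L(\tau-1)(1+\eta\mu\tau),\ \tfrac{1+q}{1-q}\Bigr\}.$$
Since $\kappa\ge1$, Corollary 3 implies that result term by term. For the parameters of their synthetic federation ($\kappa\approx177$, $\tau=10$, $\eta=1/L$), the coefficient of $V_{\rm in}$ falls from about $9\times10^{10}$ to about $532$.

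## 5 Related work

**Contraction of a gradient step.** The usual first-order proof passes through co-coercivity (Nesterov, 2018; Hardt et al., 2016). For twice continuously differentiable losses one can instead integrate the Hessian along a segment, but Assumption 1 does not provide a Hessian. Larsson and Michelusi (2025) extend that method to once-differentiable losses by constructing a substitute matrix, and their construction invokes (2).

**Three-point arguments.** The closest argument to our Lemma 4 is the implication (ii)$\Rightarrow$(iv) in Theorem 3.1 of Wachsmuth and Wachsmuth (2022). Our calculation is theirs applied to $\frac12\|\cdot\|^2-\eta F$ and written out in terms of $F$. Neither the auxiliary function nor their theorem is then needed.

**Theory of local steps and mixing.** Malinovsky et al. (2020) analyse local gradient descent as an average of contractions, which covers the case $M=1$ with equal weights. They take contraction of a gradient step as known. Mangold et al. (2025) refine the description of the limit. Chen and Sayed (2013) study diffusion by composing gradient and combination operators. Our use of Jensen's inequality is the textbook proof that a Markov kernel does not increase $L^2$ norms, applied to a kernel from clusters to clients.

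**Location of minimisers.** Hendrickx and Rabbat (2020) show that, if smooth strongly convex functions have their minimisers in the unit ball, the minimiser of their sum has norm $O(\sqrt\kappa)$, and that this order is attained. Proposition 2(a) is a mean-square analogue for the limit of local gradient descent. Its one-step inequality (5) is standard (Beck, 2017, Chapter 10).

## 6 Discussion and limitations

The table compares the two analyses, both counted from the bounds (1).

| Stage | Original proof | This paper |
|---|---|---|
| Preparation | Co-coercivity, then its strengthening (2) | None |
| Gradient step | Expand the square, insert (2), check a sign, insert $\lVert\nabla F(x)-\nabla F(y)\rVert\ge\mu\lVert x-y\rVert$, factor | Add three instances of (1) and choose a test vector |
| Server step | Triangle inequality within clusters, then an orthogonal-projector lemma for blending | One use of Jensen's inequality |
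| Error floor | Drift theorem, location of cluster optima, conversion of gradient heterogeneity into dispersion | One scalar recursion |

**Limitations.**

(i) *Step size.* Lemma 4 is proved for $\eta\le1/L$, which is the whole range of the theorem. The auxiliary lemma of the original paper reaches $\eta\le2/(\mu+L)$, a range that its theorems do not use.

(ii) *Other results.* We bypass the drift theorem and do not reprove it. The exact blending formula and the results on stochastic steps, partition stability, trust and privacy are not treated.

## 7 Conclusion

Contraction of a pTopoFL round follows from three quadratic bounds and one convexity inequality. The same tools locate the limit directly and give an error floor of the optimal order $\kappa V_{\rm in}$, for every admissible step size and every number of local steps.

## Appendix A: Proofs

### A.1 Auxiliary lemma

**Lemma 4 (Gradient step).** *Let $F$ satisfy (1), let $0<\eta\le1/L$, and put $G=\mathrm{Id}-\eta\nabla F$. Then $G$ is $r$-Lipschitz, where $r=1-\eta\mu$.*

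*Proof.* Let $d=y-x\ne0$. Take any $v$ with $\|v\|=\|d\|$ and put $z=y+v$. By the definition of $R$, then by (1) and $\eta L\le1$,
$$
\begin{aligned}
\eta\langle\nabla F(y)-\nabla F(x),v\rangle
&=\eta\bigl[R(x,z)-R(x,y)-R(y,z)\bigr]\\
&\le\tfrac12\|d+v\|^2-\tfrac{\eta\mu}2\|d\|^2-\tfrac{\eta\mu}2\|v\|^2
=\langle d,v\rangle+r\|d\|^2 .
\end{aligned}
$$
This says that $\langle G(x)-G(y),v\rangle\le r\|d\|^2$. The maximum of the left side over such $v$ is $\|G(x)-G(y)\|\,\|d\|$. Dividing by $\|d\|$ gives the claim. ∎

### A.2 Proof of Theorem 1

By Lemma 4, each $T_k$ is $q$-Lipschitz. Equation (3) reads
$$\Psi(\Theta)_j=\sum_ka_{jk}T_k(\theta_{c(k)}),\qquad a_{jk}=(1-\alpha)\,w_k\mathbf 1_{\{k\in C_j\}}+\alpha\,\omega_k\ge0,$$
where $\sum_ka_{jk}=1$ and $\sum_j\pi_ja_{jk}=\omega_k$. Jensen's inequality for $\|\cdot\|^2$ therefore gives
$$
\begin{aligned}
\|\Psi(\Theta)-\Psi(\Theta')\|_\pi^2
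&\le\sum_{j,k}\pi_ja_{jk}\bigl\|T_k(\theta_{c(k)})-T_k(\theta'_{c(k)})\bigr\|^2\\
&\le q^2\sum_k\omega_k\|\theta_{c(k)}-\theta'_{c(k)}\|^2
=q^2\|\Theta-\Theta'\|_\pi^2 .
\end{aligned}\tag{4}
$$
Banach's theorem states that a $q$-Lipschitz self-map of a non-empty complete metric space, with $q<1$, has exactly one fixed point. This gives $\hat\Theta$, and iterating (4) with $\Theta'=\hat\Theta$ gives the rate. ∎

### A.3 Proof of Proposition 2

*(a)* Fix a client $k$ and points $x,z$. Write $F=F_k$ and $x^+=x-\eta\nabla F(x)$. By the definition of $R$, then by (1) and $\eta L\le1$,
$$
\begin{aligned}
2\eta\bigl[F(x^+)-F(z)\bigr]
&=2\eta\bigl[R(x,x^+)-R(x,z)\bigr]+2\langle x-x^+,x^+-z\rangle\\
&\le\|x-x^+\|^2-\eta\mu\|x-z\|^2+2\langle x-x^+,x^+-z\rangle\\
&=r\|x-z\|^2-\|x^+-z\|^2 .
\end{aligned}\tag{5}
$$
Since $\theta_k^{\rm loc}$ minimises $F$,
$$F(z)-F(x^+)\le F(z)-F(\theta_k^{\rm loc})=R(\theta_k^{\rm loc},z)\le\tfrac L2\|z-\theta_k^{\rm loc}\|^2 .$$
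Combining the two estimates and using $\eta L=(1-r)\kappa$ gives
$$\|x^+-z\|^2\le r\|x-z\|^2+(1-r)\kappa\|z-\theta_k^{\rm loc}\|^2 .$$
After $\tau$ steps with $z$ held fixed,
$$\|T_k(x)-z\|^2\le q\|x-z\|^2+(1-q)\kappa\|z-\theta_k^{\rm loc}\|^2 . \tag{6}$$

Now let $x$ be the $j$-th component of $\hat\Theta_0$, so that $x=\sum_{k\in C_j}w_kT_k(x)$, and take $z=m_j$. By Jensen's inequality and (6),
$$\|x-m_j\|^2\le q\|x-m_j\|^2+(1-q)\kappa V_j .$$
Hence $\|x-m_j\|^2\le\kappa V_j$. Averaging over $j$ with the masses $\pi_j$ proves (a).

*(b)* Let $\Psi$ be the round with coefficient $\alpha$. At $\Theta=\hat\Theta_0$ we have $u_j=\theta_j$ in (3), so $\|\Psi(\hat\Theta_0)-\hat\Theta_0\|_\pi=\alpha D(\hat\Theta_0)$. Since $\hat\Theta_\alpha=\Psi(\hat\Theta_\alpha)$, the triangle inequality and Theorem 1 give
$$\|\hat\Theta_\alpha-\hat\Theta_0\|_\pi\le q\|\hat\Theta_\alpha-\hat\Theta_0\|_\pi+\alpha D(\hat\Theta_0).$$
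Rearranging proves (b). ∎

### A.4 Proof of Corollary 3

Expand each square in $\mathcal E(\Theta)$ around $m_{c(k)}$. The cross terms cancel because $\sum_{k\in C_j}w_k(\theta_k^{\rm loc}-m_j)=0$, which leaves
$$\mathcal E(\Theta)=V_{\rm in}+\|\Theta-\mathbf m\|_\pi^2 .$$
With Proposition 2(a), this gives the bound on $\mathcal E(\hat\Theta_0)$. For the iterates,
$$\|\Theta^t-\mathbf m\|_\pi^2\le3\|\Theta^t-\hat\Theta_\alpha\|_\pi^2+3\|\hat\Theta_\alpha-\hat\Theta_0\|_\pi^2+3\|\hat\Theta_0-\mathbf m\|_\pi^2 .$$
Theorem 1, Proposition 2(b) and Proposition 2(a) bound these three terms, in that order. ∎

### A.5 Examples

*Two points do not suffice.* Let $\mu<L$, and take $x=(0,0)$ and $y=(1,0)$ in $\mathbb R^2$. Prescribe the data
$$F(x)=0,\qquad F(y)=\tfrac\mu2,\qquad\nabla F(x)=0,\qquad\nabla F(y)=\bigl(\mu,\sqrt{L^2-\mu^2}\bigr).$$
Then $R(x,y)=R(y,x)=\mu/2$ and $\|\nabla F(y)-\nabla F(x)\|=L$. So (1) and the Lipschitz condition hold on $\{x,y\}$. Nevertheless,
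$$\|G(x)-G(y)\|^2=r^2+\eta^2(L^2-\mu^2)>r^2 .$$
Any derivation of Lemma 4 from these inequalities must therefore use a further point.

*The factor $q$ is attained.* If $F_k=\frac\mu2\|\cdot\|^2$ for every $k$, then $T_k=q\,\mathrm{Id}$ and $\hat\Theta=0$. Moreover, $\Psi(\Theta)=q\Theta$ whenever all cluster models are equal.

*The floor is of order $\kappa$.* Take $p=M=\tau=1$ and two clients with
$$F_1(\theta)=\tfrac\mu2\theta^2,\qquad F_2(\theta)=\tfrac L2(\theta-1)^2,\qquad w_1=\frac{\kappa}{\kappa+1},\qquad w_2=\frac1{\kappa+1}.$$
The fixed point solves $w_1\mu\theta+w_2L(\theta-1)=0$, so it equals $\frac12$ and its personalised error is $\frac14$. Since $V_{\rm in}=w_1w_2=\kappa/(\kappa+1)^2$,
$$\mathcal E(\hat\Theta_0)=\frac{(\kappa+1)^2}{4\kappa}V_{\rm in}\ge\frac{1+\kappa}4V_{\rm in}.$$
The uniform bound $(1+\kappa)V_{\rm in}$ of Corollary 3 is thus optimal to within a factor of $4$.
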